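# Randomized Multicore Caching Is Polylogarithmically Competitive, Given Disjoint Pages or p − 1 Extra Slots

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the free-interleaving model, $p$ cores share a cache of $k$ pages. A miss holds up one core for as many as $\tau$ timesteps while the others keep running, so every eviction changes how later requests line up. Earlier work showed that the competitive ratio of LRU, and of lazy (demand-paging) algorithms in general, grows with the number $n$ of requests. This suggested that competitive analysis cannot tell multicore caching algorithms apart.

We show that the ratio can be made polylogarithmic. Our cost is the time that cores spend stalled, which is proportional to the number of misses up to a factor of $p$. The offline cache has $h$ slots, where $2p\le h\le k$. If the cores request disjoint sets of pages, or if $k\ge h+p-1$, we give a randomized lazy algorithm that is $O(p^3(k+\tau)\log^2 n)$-competitive against an oblivious adversary. If $k\ge h+4p$, we obtain the ratio $O(p^3\frac{k}{k-h}\log^2 n)$.

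We also prove three lower bounds for fixed $p,k,h,\tau$. With equal caches and disjoint pages, every randomized algorithm has ratio $\Omega(\log n)$. In the same setting, every deterministic algorithm has ratio $\Omega(n^{1/2-1/(2p)})$, and $O(\sqrt n)$ is attainable. With shared pages and at most $p-2$ extra slots, every lazy algorithm has ratio $\Omega(n/\log n)$.

## 1 Introduction

An eviction policy for a shared cache also acts as a scheduler. A core that misses falls behind, and its future requests then compete for space with different requests from the other cores. The ***free-interleaving model*** of López-Ortiz and Salinger [15] isolates this effect. Requests must be handled when they arrive, and misses are the only source of delay.

This paper asks how many more misses an online algorithm must incur in this model than an optimal offline algorithm OPT.

**Negative results for multicore caching.** On one core, Least-Recently-Used (LRU) is $k$-competitive [17]. On several cores, its ratio grows with the input length $n$ [15]. Kamali and Xu [12] proved a lower bound of $\Omega(\sqrt n/k)$ for all deterministic lazy algorithms. In the bad inputs, the cores have periods of high demand that OPT keeps apart and the online algorithm lets collide.

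In the paper that is our starting point, Kamali and Xu [13] concluded that competitive analysis does not separate online algorithms for this problem. They introduced cyclic analysis, which compares online algorithms directly and drops the comparison with OPT.

**The rate of growth.** An unbounded ratio may still grow very slowly. The results above leave open whether an online algorithm can learn a good alignment of the cores. We know of no earlier upper bound that is sublinear in $n$, unless the online cache is about $p$ times larger than the offline one.

There are three difficulties. First, an algorithm cannot pause a core, and a lazy algorithm cannot even slow down a core that keeps hitting. Second, the best alignment changes over time. Third, evaluating another alignment requires requests that some cores have not yet issued, so the farther away an alignment is, the older the information about it.

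### 1.1 Contributions

The table gives our bounds for fixed $p,k,h,\tau$ with $2p\le h\le k$. Randomized ratios are against an oblivious adversary.

| Setting | Algorithms | Lower bound | Upper bound |
|---|---|---|---|
| Disjoint pages, $k=h$ | randomized | $\Omega(\log n)$ | $O(\log^2 n)$ |
| Disjoint pages, $k=h$ | deterministic | $\Omega(n^{1/2-1/(2p)})$ | $O(\sqrt n)$ |
| Shared pages, $k=h+p-1$ | randomized | $\Omega(\log n)$ | $O(\log^2 n)$ |
| Shared pages, $k\le h+p-2$ | randomized lazy | $\Omega(n/\log n)$ | $O(n)$ (trivial) |

**A polylogarithmic ratio.** Our main result is a randomized lazy algorithm with ratio $O(p^3(k+\tau)\log^2n)$ (Theorem 1). It needs no extra space on disjoint inputs and $p-1$ extra slots on arbitrary inputs. It does not know $n$. With a doubled cache and $h\ge4p$, the ratio is $O(p^3\log^2 n)$, independently of $k$ and $\tau$.

The proof has two main ingredients. The first is a lazy eviction rule that keeps up with any schedule containing explicit pauses, although it never pauses a core. The second is a strategy for tracking a good alignment when information is delayed in proportion to distance. That strategy builds on the algorithm of Coester and Lee [9] for metrical task systems.

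**Separation of online algorithms.** Deterministic algorithms, lazy or not, have polynomial ratio whenever $k<p(h-p+1)$ (Theorem 3). Randomization therefore gives an exponential improvement. It cannot remove the dependence on $n$ when $k\le 2h-3$ (Theorem 4). For lazy algorithms with shared pages, $p-1$ extra slots is the exact threshold between a nearly linear ratio and a polylogarithmic one (Theorem 5).

**Map.** Section 2 defines the problem. Section 3 gives the eviction rule, and Section 4 gives the alignment strategy. Section 5 combines them. Section 6 proves the lower bounds. Sections 7 and 8 discuss related models and open questions. Two technical lemmas are proved in the appendices.

## 2 Problem definition

We use the free-interleaving model [13, 15] with $p\ge2$ cores and integer fetch delay $\tau\ge2$. The online cache has $k$ slots and the offline cache has $h$ slots. Both start empty. Throughout, $2p\le h\le k$.

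**Input description.** An input consists of request sequences $\mathcal R_1,\dots,\mathcal R_p$ of lengths $n_1,\dots,n_p\ge0$, with $n=\sum_i n_i$. It is ***disjoint*** if no page occurs in two sequences. For notation, we extend each sequence by infinitely many *blank* requests. A blank needs no page and takes one timestep.

**Serving inputs.** In timestep $t=1,2,\dots$, each core works on its first unserved request. The pages of these requests are ***current***, and the algorithm reads all of them at the start of the timestep.

A request to a cached page is a hit and is served in that timestep. Any other request to a page is a miss. Unless the page is already being fetched, a fetch starts immediately and reserves a slot. A fetch started in timestep $t$ finishes in timestep $t+\tau-1$, when it serves every request waiting for it. Pages enter the cache only in this way, and a fetch cannot be aborted.

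A general algorithm may evict cached pages at any moment. A ***lazy*** algorithm evicts only when a fetch needs a slot and none is free. It then evicts one page that is not current. OPT need not be lazy.

**Schedule.** Let $x_i(t)$ be the index of the request on which core $i$ works in timestep $t$. The core ***stalls*** in timestep $t$ if that request is not served in $t$. Thus $t-x_i(t)$ is the number of its stalls before $t$. We compare vectors coordinatewise and write $\mathbf 1=(1,\dots,1)$.

**Cost model.** The total time of [13] is the sum of the cores' completion times. It always lies between $n$ and $\tau n$. We measure the part that the algorithm controls.

**Definition 2.1 (Stall time).** The stall time $S(\mathcal A)$ of an algorithm $\mathcal A$ is the total number of stalls, which equals its total time minus $n$. The algorithm is $c(n)$-competitive if there is a constant $\beta$ such that, for all $n\ge2$ and every fixed input with at most $n$ requests,
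$$\mathbb E\,S(\mathcal A)\le c(n)\,S(\mathrm{OPT})+\beta .$$

Each fetch causes at least $\tau-1$ stalls and serves at most $p$ misses. Each miss causes at most $\tau-1$ stalls. Hence the number of misses lies between $S(\mathcal A)/(\tau-1)$ and $pS(\mathcal A)/(\tau-1)$, and it equals the former on disjoint inputs. All our bounds therefore apply to misses, up to a factor of $p$ when pages are shared.

We write $S=S(\mathrm{OPT})$ and let $F\le S/(\tau-1)$ be the number of fetches of OPT.

**Lemma 2.2.** *The number of distinct pages that are current during an interval of timesteps is at most the cache size plus the number of fetches started in the interval.*

*Proof.* Each such page either holds a slot when the interval begins or has a fetch started during it. ∎

## 3 Following a plan lazily

It is easier to design a schedule when cores may be paused. This section shows that such a schedule can be turned into a lazy algorithm.

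**Definition 3.1 (Plan).** A ***plan*** is a sequence $\gamma(1),\gamma(2),\dots$ in $\mathbb Z^p$ with $\gamma(1)=\mathbf 1$ and increments in $\{0,1\}^p$, in which every coordinate tends to infinity. It is *online* if $\gamma(u+1)$ depends only on random bits and on the requests with indices up to $\gamma(u)$.

The ***demand*** of step $u$ is the set of pages among $\mathcal R_1[\gamma_1(u)],\dots,\mathcal R_p[\gamma_p(u)]$. Fix a capacity $K\ge p$. An interval of steps is ***light*** if its demands contain at most $K$ pages in total. The ***phases*** are obtained by greedily cutting the steps into maximal light intervals.

Consider the steps up to the first one at which $\gamma_i>n_i$ for every $i$. Let $\Phi$ be the number of phases that meet these steps. Let $W$ be the number of these steps, after the first, in which some core does not advance.

The greedy partition uses the fewest light intervals, so any partition into light intervals gives an upper bound on $\Phi$. A single step is always light.

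**Lemma 3.2.** *Suppose that $K=k-p+1$, or that $K=k$ and the input is disjoint. For every plan, there is a lazy algorithm with $k$ slots under which each core stalls at most*
$$W+2(\tau-1)K\Phi$$
*times. The algorithm is online if the plan is.*

*Proof.* The algorithm keeps a clock
$$u(t)=\max\{u:\gamma(u)\le x(t)\}.$$
It ***protects*** the set $V(t)$ of pages demanded from the start of the phase containing $u(t)$ through step $u(t)$. Both can be computed online if the plan is online. When an eviction is needed, the algorithm evicts a page that is neither protected nor current, if there is one.

**The eviction rule.** Suppose first that $K=k-p+1$. By maximality of $u(t)$, some core has $x_i(t)=\gamma_i(u(t))$. Hence at most $p-1$ current pages are unprotected. At most $k$ pages are then protected or current, including the page that needs a slot. A page to evict always exists.

Now suppose that $K=k$, the input is disjoint, and no such page exists. The $k$ pages holding slots and the page that needs one are all protected or current. Let $V_j$ be the set of protected pages of core $j$. Since $\sum_j|V_j|\le k$, some core $j$ owns more than $|V_j|$ of these $k+1$ pages. Its current page is then unprotected, and all of $V_j$ is cached. The set $V_j$ is nonempty because it contains $\mathcal R_j[\gamma_j(u(t))]$. The algorithm evicts a page of $V_j$, which we call an *exceptional eviction from core $j$*. The algorithm is lazy in both cases.

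**Blocking fetches.** Call timestep $t$ *blocked* if a core with $x_i(t)=\gamma_i(u(t))$ stalls in it. The fetch for which that core waits is *blocking* for the phase of $u(t)$. Its page is protected from $t$ until the clock leaves the phase. We claim that each phase has at most $2K$ blocking fetches.

At most $K$ of them are the first blocking fetch of their page in the phase. Consider any other one, say a fetch $f$ of page $a$ that blocks timestep $t$. Let $e$ be the last eviction of $a$ before $f$ starts. It occurred in this phase while $a$ was protected, so it was an exceptional eviction from some core $j$.

At the time of $e$, core $j$ was working on a request to an unprotected page $a'$, and $\gamma_j$ had not reached that request. The fetch $f$ belongs to a later request of core $j$, which $\gamma_j$ has reached by timestep $t$. So $a'$ becomes protected after $e$ and no later than $t$. Charge $f$ to $a'$.

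From $e$ through timestep $t$, the protected page $a$ is not cached. No other exceptional eviction from core $j$ can occur in that period. Thus $e$ is the last exceptional eviction from core $j$ before $a'$ becomes protected. The page $a'$ therefore determines $e$, and hence $f$. Each of the at most $K$ pages of the phase is charged at most once, which proves the claim.

**Stall time.** A fetch blocks at most $\tau-1$ timesteps. Stalls occur only while some core has a nonblank request left, so the clock is then in one of the first $\Phi$ phases. The number of blocked timesteps is therefore $Y\le2(\tau-1)K\Phi$.

If $t$ is not blocked, then $x(t+1)\ge\gamma(u(t))+\mathbf 1$, and the clock advances. Hence $u(t)\ge t-Y$. If core $i$ finishes in timestep $t$, then
$$n_i\ge\gamma_i(u(t))\ge u(t)-W\ge t-Y-W.$$
Its number of stalls is $t-n_i\le W+Y$. ∎

## 4 Alignment with delayed information

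We choose a plan by playing a game on offset vectors. In round $r$, offset $d$ will mean that core $i$ is at its $(r-d_i)$-th block of requests. The game resembles a metrical task system [6], except that the player moves at bounded speed and learns about distant states late.

**Definition 4.1 (Alignment game).** Losses $c_r(d)\in\{0,1\}$ are fixed in advance for all rounds $r\ge1$ and offsets $d\in\mathbb Z^p$. The player starts at $d(0)=0$. In round $r$, it knows the losses $c_s(d)$ with
$$s\le r-1-\|d-d(r-1)\|_\infty, \tag{1}$$
and it chooses $d(r)$ with $\|d(r)-d(r-1)\|_\infty\le1$. The round is ***free*** if $d(r)=d(r-1)$ and $c_r(d(r))=0$. Otherwise it is ***paid***.

**Cells.** We use a randomly shifted hierarchy of cubes, as in [3, 4]. Let $Q_0=\{0\}$. For $\ell\ge1$, choose $Q_\ell$ uniformly among the $2^p$ lattice cubes of side $2^\ell$ that have $Q_{\ell-1}$ as a corner subcube. The ***cells*** of level $\ell$ are the translates of $Q_\ell$ by $2^\ell\mathbb Z^p$. Each has $2^p$ children of level $\ell-1$.

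The shift at each level is uniform. Thus $d$ and $d'$ lie in different cells of level $\ell$ with probability at most $\|d-d'\|_1/2^\ell$. The *initial child* of $Q_\ell$ is $Q_{\ell-1}$. Every other cell of positive level has an arbitrary fixed initial child.

**Pointers.** Each cell $Q$ has a loss $\lambda_Q(r)\in[0,1]$ in each round. At level zero, $\lambda_{\{d\}}(r)=c_r(d)$. A cell $Q$ of level $\ell\ge1$ keeps a probability distribution $w(r)$ on its children, initially concentrated on the initial child. With $\delta=16^{-p}$, it sets
$$w_j(r)=\max\Big\{0,\ (w_j(r-1)+\delta)\,e^{2^{-\ell}(\mu-\lambda_j(r))}-\delta\Big\},\qquad \lambda_Q(r)=\sum_j w_j(r)\lambda_j(r). \tag{2}$$
Here $j$ ranges over the children, and $\mu\in[0,1]$ is the least value that makes the weights sum to one. Such a value exists because the sum is continuous in $\mu$, at most one at $\mu=0$, and at least one at $\mu=1$. This is the update of Coester and Lee [9], which builds on [8], with parameters chosen for our setting.

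The cell also keeps a random ***pointer*** to a child, distributed as $w(r)$ in round $r$. Consecutive values are coupled so that the pointer changes with probability $\frac12\|w(r)-w(r-1)\|_1$. Different cells use independent random bits. In rounds $r\le0$, the pointer is the initial child. A cell's pointer depends only on losses inside that cell.

**Lemma 4.2.** *Fix the cells. Let $Q$ have level $\ell\ge1$, and let $I$ be an interval of positive rounds.*

1. *For every child $j$, we have $\sum_{r\in I}\lambda_Q(r)\le\sum_{r\in I}\lambda_j(r)+3p2^\ell$. The last term can be dropped if $I$ starts at round 1 and $j$ is the initial child.*
2. *The expected number of pointer changes during $I$ is at most $3\cdot2^{-\ell}\sum_{r\in I}\lambda_Q(r)+\frac12$. The last term can be dropped if $I$ starts at round 1.*

The proof is in Appendix A.

**The player.** In round $r$, the player descends from any $Q_m$ with $2^{m+1}\ge r$. At a cell of level $\ell\ge1$, it reads that cell's pointer **from round $r-2^\ell$**.

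- If the indicated child contains $d(r-1)$, the descent continues in that child.
- Otherwise the descent stops. Each coordinate of $d(r-1)$ outside the child's range moves one unit toward that range.

If the descent reaches level zero, the player stays where it is.

A move never leaves the cell at which the descent stops. At levels above $m$, the pointers that would be read are still initial. By induction on $r$, the choice of $m$ does not matter, and
$$d(r)\in Q_m\quad\text{whenever } r\le2^{m+1}. \tag{3}$$
A cell of level $\ell$ that is consulted contains $d(r-1)$ and has $\ell_\infty$-diameter $2^\ell-1$. By (1), all its losses through round $r-2^\ell$ are known. The strategy is therefore legal.

**The guide.** For the analysis, fix a horizon $T=2^L$ with $L\ge1$. The ***guide*** $a(r)$ is the point reached from $Q_L$ by following the pointers of round $r$ with no delay. It makes a *level-$\ell$ switch* in round $s$ if $a(s-1)$ and $a(s)$ lie in different children of one cell of level $\ell$. Such a switch ***spoils*** the rounds $s,\dots,s+2^{\ell+1}-1$.

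**Lemma 4.3.** *If round $r\le T$ is not spoiled, then $d(r-1)=d(r)=a(r)$.*

*Proof.* Set $d(s)=a(s)=0$ for $s\le0$, which agrees with the rules above. Let $U_\ell$ be the cell of level $\ell$ containing $a(r)$. There is no switch of level at least $\ell$ in $(r-2^{\ell+1},r]$. So, for $\ell\geq1$, the guide is in $U_{\ell-1}$ throughout $[r-2^{\ell+1},r]$, and $U_\ell$ points to $U_{\ell-1}$ in all these rounds.

We show by downward induction on $\ell$ that $d(s)\in U_\ell$ for all $s\in[r-2^\ell,r]$. For $\ell=L$ this follows from (3).

Assume it for some $\ell\ge1$, and let $s\in(r-2^\ell,r]$. For every $j\ge\ell$, the round $s-2^j$ lies in $[r-2^{j+1},r]$. The descent in round $s$ therefore passes through $U_L,\dots,U_\ell$ and is directed to $U_{\ell-1}$. If the player is in $U_{\ell-1}$, it remains there. Otherwise its $\ell_\infty$-distance to $U_{\ell-1}$ drops by one. This distance is at most $2^{\ell-1}$ in round $r-2^\ell$, so it is zero from round $r-2^{\ell-1}$ through round $r$.

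The case $\ell=0$ is the lemma. ∎

**Lemma 4.4.** *Let $o(0)=0,o(1),\dots,o(T)$ be any fixed sequence of offsets. The expected number of paid rounds among the first $T=2^L$ is at most*
$$(12L+1)(6pL+1)\sum_{r=1}^T\Big(c_r(o(r))+\|o(r)-o(r-1)\|_1\Big).$$

*Proof.* First fix the cells. By independence of the pointers, the guide's expected total loss is $G=\sum_{r=1}^T\lambda_{Q_L}(r)$. Let $N_\ell$ be its expected number of level-$\ell$ switches.

Condition on the pointers above level $\ell$. The switches above level $\ell$ cut the rounds $0,\dots,T$ into intervals during which the guide stays in one cell of level $\ell$. The loss of that cell is the guide's conditional expected loss. Apply Lemma 4.2(2) to each interval with its first round removed. The interval that starts at round 0 has no additive term, so
$$N_\ell\le3\cdot2^{-\ell}G+\tfrac12\sum_{j>\ell}N_j .$$
Multiplying by $2^\ell$ and summing gives $\sum_\ell2^\ell N_\ell\le3LG+\frac12\sum_j2^jN_j$. Hence $\sum_\ell2^\ell N_\ell\le6LG$.

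By Lemma 4.3, every paid round is spoiled or has $c_r(a(r))=1$. The expected number of paid rounds is thus at most $G+\sum_\ell2^{\ell+1}N_\ell\le(12L+1)G$.

It remains to bound $G$. Let $X_\ell$ count the rounds in which $o$ changes its cell of level $\ell$. Let $G_\ell$ be the sum over $r$ of the loss of the level-$\ell$ cell containing $o(r)$. Applying Lemma 4.2(1) between changes gives
$$G_\ell\le G_{\ell-1}+3p2^\ell X_{\ell-1}.$$
If $X_L=0$, then $G=G_L$. Otherwise $G\le T\le2^LX_L$. In both cases,
$$G\le\sum_r c_r(o(r))+\sum_{\ell=1}^L3p2^\ell X_{\ell-1}+2^LX_L .$$
Now average over the cells, using $\mathbb E X_\ell\le2^{-\ell}\sum_r\|o(r)-o(r-1)\|_1$. ∎

## 5 A polylogarithmic ratio for multicore caching

We now derive the losses of the game from the input. We show that OPT yields a cheap sequence of offsets and that the player yields a cheap plan.

### 5.1 Preliminaries

Fix a capacity $K\ge h$ and an integer $g$ with $1\le g\le K-h+1$. Let $B=g(\tau-1)$. ***Block*** $b$ of a core consists of its requests with indices in $((b-1)B,bB]$. Blocks with $b\le0$ are empty. For $z\in\mathbb Z^p$, let $P(z)$ be the set of pages that occur in block $z_i$ of core $i$ for some $i$.

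**Definition 5.1 (Marks).** Scan each line $z+\mathbb Z\mathbf 1$ in increasing order, starting with $A=\emptyset$ where all blocks are empty. At a point $z$, if $|A\cup P(z)|\le K$, add $P(z)$ to $A$. Otherwise ***mark*** $z$ and reset $A$ to $\emptyset$. Set $c_r(d)=1$ exactly when $r\mathbf 1-d$ is marked.

A run of unmarked points on a line contains at most $K$ pages. The points after one mark, up to and including the next mark, contain more than $K$ pages. The losses depend only on the input, as the game requires.

**Lemma 5.2.** *There is a sequence of offsets with $o(0)=0$, depending only on the input, such that*
$$\sum_{r\ge1}\Big(c_r(o(r))+\|o(r)-o(r-1)\|_1\Big)\le5S/B .$$

*Proof.* Let $x$ be the schedule of OPT. For $r\ge1$, put $o_i(r)=\lfloor(rB-x_i(rB))/B\rfloor$. Then $x_i(rB)$ lies in block $r-o_i(r)$. Each $o_i$ is nondecreasing and is at most the number of stalls of core $i$ divided by $B$. The total movement is therefore at most $S/B$.

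Split the rounds $0,1,\dots$ into maximal *stretches* on which $o$ is constant. There are at most $1+S/B$ stretches. Call round $r\ge1$ marked if $c_r(o(r))=1$. Also regard round 0 as marked, since the scan has $A=\emptyset$ there.

Let $r<r'$ be consecutive marked rounds of one stretch, where $r'$ is not its last round. The blocks of rounds $r+1,\dots,r'$ contain more than $K$ pages. OPT works on these blocks entirely within the timesteps $(rB,(r'+1)B)$. By Lemma 2.2, it starts at least $K+1-h\ge g$ fetches in this window.

The intervals $(r,r']$ are disjoint, so each timestep lies in at most two such windows. The number of these pairs is thus at most $2F/g\le2S/B$.

Every remaining marked round $r'\ge1$ is either the first marked round of a stretch other than the first, or the last round of a finite stretch. There are at most $2S/B$ of these. ∎

**The plan.** Run the player of Section 4 on these losses, and let $z(r)=r\mathbf 1-d(r)$. In round $r$, the plan moves from $Bz(r-1)$ to $Bz(r)$, so each core advances by zero, one or two blocks. A ***solo*** is a run of steps in which a single core advances to its destination for the round.

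- If $d(r)\ne d(r-1)$, the round consists of at most $p$ solos.
- If $d(r)=d(r-1)$, all cores advance together. Let $A$ be the set held by the scan just after $z(r-1)$. As soon as $A$ and the pages seen in this round together exceed $K$ pages, the rest of the round is done by solos.

In the second case, the threshold is exceeded exactly when $z(r)$ is marked. Thus solos occur only in paid rounds.

By (3), $d(1)=0$, so the first step is $\gamma(1)=\mathbf 1$. Also, $z_i(2^L)>2^{L-1}$ for all $L\ge1$, so every coordinate tends to infinity.

The plan is online. Condition (1) implies $s\mathbf 1-d\le z(r-1)$, and the mark of such a point depends only on requests that the plan has already passed.

### 5.2 Competitive ratio of the algorithm

**Theorem 1.** *Let $2p\le h\le k$. Suppose that the inputs are disjoint or that $k\ge h+p-1$. There is a randomized lazy online algorithm $\mathcal A$ such that, on every such input with at most $n$ requests, where $n\geq2$,*
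$$\mathbb E\,S(\mathcal A)\le O\big(p^3(k+\tau)\log^2n\big)\,S(\mathrm{OPT})+2pk\tau .$$
*If $k\ge h+4p$, there is such an algorithm for arbitrary inputs with*
$$\mathbb E\,S(\mathcal A)\le O\Big(p^3\frac{k}{k-h}\log^2n\Big)\,S(\mathrm{OPT})+2pk\tau .$$
*The hidden constants are absolute, and the algorithms do not know $n$.*

*Proof.* We apply Lemma 3.2 to the plan above. Let $L=\lceil\log_2n\rceil+1$. By round $2^L$, the plan has passed the end of every sequence. Let $C$ be the number of paid rounds up to then. Lemmas 4.4 and 5.2 give
$$\mathbb E\,C=O(p\log^2n)\,S/B. \tag{4}$$

There are at most $pC$ solos, each of at most $2B$ steps. Since $g\le K$,
$$W\le2pBC\le2p(\tau-1)KC .$$

Each maximal run of free rounds is a light interval, and there are at most $C+1$ such runs. In a paid round, the steps in which all cores advance form at most two light intervals: the last of these steps, and the ones before it. If the solos can be cut into $M$ light intervals, then $\Phi\le1+3C+M$. Summing Lemma 3.2 over the cores gives
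$$S(\mathcal A)\le2pk\tau+O\big(p(\tau-1)K\big)\,(pC+M). \tag{5}$$

During a solo, the paused cores contribute at most $p-1$ pages. A part of a solo is therefore light if the moving core requests at most $K-p+1$ distinct pages in it.

**The first bound.** Take $K=k$ for disjoint inputs and $K=k-p+1$ otherwise. Take $g=1$. Each solo has fewer than $2\tau$ steps, and $K-p+1\ge K/2$ because $K\ge h\ge2p$. Thus $M\le pC(1+4\tau/K)$. Substituting this and (4) into (5), with $B=\tau-1$, gives the bound.

**The second bound.** Take $K=k-p+1$ and $g=K-p+2-h$. Then $(k-h)/2\le g\le K-h+1$.

Cut each solo just after the moving core has requested $K-p+2=h+g$ distinct pages since the previous cut or the start of the solo. By Lemma 2.2, OPT starts at least $g$ fetches while that core works on the requests of a completed piece. For one core, these periods are disjoint. So there are at most $pF/g\le pS/B$ completed pieces.

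A completed piece splits into two light intervals by separating its last step. The remainder of each solo is light. Hence $M\le pC+2pS/B$. By (4) and (5), the coefficient of $S$ is $O(p^3(K/g)\log^2n)$. ∎

Theorem 1 also bounds total time. Under its hypotheses and for fixed parameters, the expected total time is within a factor $1+o(1)$ of optimal whenever OPT stalls $o(n/\log^2n)$ times.

The plan that never pauses a core gives a deterministic bound.

**Theorem 2.** *If the inputs are disjoint or $k\ge h+p-1$, there is a deterministic lazy online algorithm with ratio $O(\sqrt{pk\tau n})$.*

*Proof.* Apply Lemma 3.2 to $\gamma(u)=u\mathbf 1$, for which $W=0$. OPT works on the $u$-th request of each core within the timesteps $[u,u+S]$. Call step $u$ bad if OPT starts a fetch in that interval. There are at most $F(S+1)$ bad steps.

By Lemma 2.2, every run of steps that are not bad demands at most $h\le K$ pages. Hence $\Phi\le2F(S+1)+1$, and the stall time on a nonempty input is $O(pkS^2)$. It is also at most $\tau n$, so it is at most the geometric mean of these two bounds. ∎

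## 6 Lower bounds for multicore caching

In this section, $p,k,h,\tau$ are fixed and $n$ grows. As in [12, 15], our inputs alternate between low and high demand.

For the first two bounds, core $i$ has $w_i\le k$ private pages, one of which is its ***rest page***. A ***burst*** is a run of requests that cycles through all $w_i$ pages. Outside bursts, the core requests its rest page.

**Lemma 6.1.** *Suppose that each core in a set with $\sum w_i>k$ stays within a burst for $k$ consecutive timesteps. Then an algorithm with $k$ slots has a stall in one of those timesteps.*

*Proof.* Otherwise no fetch starts and more than $k$ pages are current in the interval, contrary to Lemma 2.2. ∎

### 6.1 Deterministic algorithms

**Theorem 3.** *On disjoint inputs, every deterministic online algorithm has ratio $\Omega(n^{1/2-1/(2p)})$ if $k=h$, and ratio $\Omega(n^{1/4})$ if $k<p(h-p+1)$.*

*Proof.* In the first case, choose $w_i\ge2$ with $\sum_iw_i=k+1$, and let $q=p-1$. In the second, choose $w_i=h-p+1$, and let $q=1$. In both cases $\sum_iw_i>k$, while the pages of any $q$ cores and the rest pages of the others fit in $h$ slots.

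Let $N$ be large, and put $s=N^q$ and $\Lambda=J=N^{q+1}$. The adversary repeats the following $J$ times and ends each sequence with its last burst. It waits until every core has issued at least $\Lambda$ rest requests since its previous burst, or since the start. It then makes the next $s$ requests of every core a burst. Each repetition takes $O(\Lambda)$ timesteps, so $n=O(N^{2q+2})$.

In each repetition, all cores are in their bursts together for at least $s-\tau$ timesteps. By Lemma 6.1, the online stall time is $\Omega(Js)=\Omega(N^{2q+1})$.

To bound OPT, choose independent uniform $D_i\in\{0,\dots,\Lambda-1\}$. Use the plan $\gamma_i(u)=\max\{1,u-D_i\}$ with capacity $h$. It has $W<\Lambda$.

Any $\Lambda$ consecutive indices meet at most one burst. So, at a given step, each core is in a burst with probability at most $s/\Lambda=1/N$. Call a step *crowded* if more than $q$ cores are in bursts. For each set of $q+1$ cores, condition on the delay of one member, which is in a burst during $Js$ steps. This shows that the expected number of crowded steps is at most $2^pJsN^{-q}=2^pJ$.

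Cut the steps at the start and end of every burst, and make each crowded step its own interval. All resulting intervals are light. Some choice of delays thus has $\Phi=O(J)$, and Lemma 3.2 with $h$ slots gives $S=O(N^{q+1})$. The ratio is $\Omega(N^q)=\Omega(n^{q/(2q+2)})$. ∎

### 6.2 Randomized algorithms

We encode a game on the line. Let
$$\mathcal C=\Big\{2\sum_{\ell=1}^Lb_\ell3^{\ell-1}:b_\ell\in\{0,1\}\Big\}.$$
In the ***evasion game***, points $\rho_1,\dots,\rho_T\in\mathcal C$ arrive online. After seeing $\rho_j$, the player chooses $b_j\in\mathcal C$. Its cost is $\sum_{j\ge2}|b_j-b_{j-1}|$ plus the number of indices $j$ with $b_j=\rho_j$.

**Lemma 6.2.** *For $L\ge8$ and $T=L6^L$, there is a distribution on sequences for which every online player has expected cost at least $L3^L/20$, while the expected optimal cost is at most $40\cdot3^L$.*

A logarithmic lower bound for metrical task systems on every metric is due to Bubeck, Coester and Rabani [7]. We need this particular form, with sequences of polynomial length. Appendix B proves it by a recursion in the style of [5, 7].

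**Theorem 4.** *If $k\le2h-3$, every randomized online algorithm has ratio $\Omega(\log n)$ on disjoint inputs.*

*Proof.* We use two cores with $w_1=w_2=h-1$ and leave the other sequences empty. Let $s=2kh\tau T^2$ and $Z=sT$. A point $b\in\mathcal C$ represents the offset $8sb\in[0,Z]$.

For $|\theta|\le Z$, a *$\theta$-stage* has $4Z$ requests on each core. Core 1 has a burst at positions $(2Z,2Z+4s]$ of the stage. Core 2 has one at positions $(2Z+\theta,2Z+\theta+4s]$.

Draw $\rho_1,\dots,\rho_T$ from Lemma 6.2. The input has one *segment* for each $\rho_j$. The segment contains $k$ copies of the $\theta$-stage for every multiple $\theta$ of $s$ in $[-Z,Z]$ that satisfies
$$|\theta-8sb|\ge4s\quad\text{for all }b\in\mathcal C\setminus\{\rho_j\}. \tag{6}$$
Each segment is nonempty, since $\theta=8s\rho_j$ qualifies. There are at most $kT(2T+1)$ stages, so $n=O(T^5)$.

**The online cost.** Fix a deterministic algorithm $\mathcal A$, and let $e(t)=x_2(t)-x_1(t)$. Over any interval, the total variation of $e$ is at most the number of stalls. *Period $j$* consists of the timesteps in which core 1 works on segment $j$. Starting from $b_0=0$, define an evasion player by the first applicable rule:

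1. If $\mathcal A$ has stalled at least $Z$ times by the end of period $j$, let $b_j=b_{j-1}$.
2. If $|e(t)-8sb|\le5s$ for some $t$ in period $j$ and some $b\in\mathcal C\setminus\{\rho_j\}$, let $b_j=b$.
3. Otherwise let $b_j=b_{j-1}$.

This player is online. Until there have been $Z$ stalls, core 2 is fewer than $Z$ requests ahead of core 1. The first $Z$ requests of every segment are rest requests, so the rule can be evaluated from $\rho_1,\dots,\rho_j$.

We claim that a period in which rule 3 applies has at least $s$ stalls. Let $\theta$ be a multiple of $s$ nearest to the value of $e$ at the start of the period. It lies in $[-Z,Z]$ and satisfies (6). If there are fewer than $s$ stalls, then $|e(t)-\theta|<3s/2$ throughout the period.

In each $\theta$-stage, both cores are then in their bursts while core 1 is at positions $(2Z+3s/2,2Z+5s/2]$. Since $w_1+w_2>k$, Lemma 6.1 gives at least $s/k$ stalls in each of the $k$ copies. This is a contradiction, and the claim follows.

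Thus rule 3 applies at most $S(\mathcal A)/s$ times. The same holds for rule 1, since it applies only if $S(\mathcal A)\ge sT$. Under rule 2, $b_j\ne\rho_j$.

If successive applications of rule 2 choose $b\ne b'$, then $e$ changes between them by at least $8s|b-b'|-10s\ge3s|b-b'|$. The same bound holds for the first move, because $e(1)=0$. The player's total cost is therefore at most $3S(\mathcal A)/s$. By Lemma 6.2,
$$\mathbb E\,S(\mathcal A)\ge sL3^L/60 .$$

**The offline cost.** Take an optimal evasion sequence, of cost $c$. Whenever $b_j=\rho_j$, replace $b_j$ by the point of $\mathcal C$ at distance 2 from it. The new sequence always avoids $\rho_j$. Its total movement, starting from 0, is at most $3^L+4c$.

The plan advances all cores together, except at the start of each segment. When core 1 reaches the first request of segment $j$, the plan advances a single core until $\gamma_2-\gamma_1=8sb_j$. This takes at most $Z$ steps, during which core 1 is resting. Hence $W\le8s(3^L+4c)$.

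When core 1 is in a burst, core 2 is in the same stage, and by (6) it is resting. Cutting at the start and end of every burst thus gives intervals with at most $h$ pages each. So $\Phi\le13kT^2$ and $2(\tau-1)h\Phi\le13s$. Lemma 3.2 with $h$ slots gives $\mathbb E\,S=O(s3^L)$.

The online bound also holds after averaging over the random bits of an algorithm. The two expectations differ by a factor $\Omega(L)$, and $s3^L$ outgrows any additive constant. For each large $n$ we can take $L=\Theta(\log n)$. ∎

### 6.3 Lazy algorithms with shared pages

**Theorem 5.** *If $k\le h+p-2$, every lazy algorithm, randomized or not, has ratio $\Omega(n/\log n)$ on inputs with shared pages.*

*Proof.* Let $\Lambda$ be large. Put $E=2\lceil4h\ln\Lambda\rceil$, $Y=(E+1)\tau$ and $\Lambda_0=4(Y+h)$, so that $\Lambda_0\le\Lambda$.

The input begins with a prelude of $\Lambda_0$ requests per core. In it, each core $i<p$ repeats a private page, and core $p$ requests distinct new pages. Then come $E$ *eras* of $\Lambda$ requests per core. Each era has $h$ new pages. Core $p$ cycles through them, and core $i<p$ repeats the $i$-th. Thus $n=\Theta(E\Lambda)$ and $E=O(\log n)$.

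**The offline cost.** Before each index of the prelude, an offline algorithm empties its cache. Before each of the first $h$ indices of an era, it evicts the pages about to be requested and all pages from outside the era. At each of these indices, all cores miss together and remain aligned. After the first $h$ indices, the whole era is cached. Hence $S\le p\tau(\Lambda_0+Eh)=O(\log n)$.

**The lazy cost.** A lazy algorithm never evicts a current page. A core $i<p$ can therefore stall only on its first request of the prelude or of an era. It stalls at most $Y$ times in total.

Let $a_e$ be the number of requests per core before era $e$. Let $D_e$ be the number of stalls of core $p$ in the first $a_e$ timesteps, and put $m_e=\min\{D_e,\Lambda\}$. The prelude gives $D_1\ge\Lambda_0/2$, so $m_e\ge2(Y+h)$ for all $e$.

Consider the timesteps $t$ with $a_e+Y+1<t\le a_e+m_e$. In these timesteps, the first $p-1$ cores hit on distinct pages of era $e$, while core $p$ has not reached that era. Any $h$ consecutive requests of core $p$ are to distinct pages. Since $h+p-1>k$, Lemma 2.2 shows that core $p$ stalls at least once in any $h$ consecutive timesteps of this range. Therefore
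$$D_{e+1}\ge D_e+\Big\lfloor\frac{m_e-Y-1}{h}\Big\rfloor\ge D_e+\frac{m_e}{2h}.$$

Since $(1+1/(2h))^{E/2}\ge\Lambda$, we have $D_e\ge\Lambda$ for $e>E/2$. Each remaining era adds at least $\Lambda/(2h)$ stalls. The stall time is thus at least $E\Lambda/(4h)=\Omega(n)$ for every outcome of the random bits. ∎

## 7 Related multicore caching models

Positive results for shared caches have mostly used a different objective or a different way of ordering requests.

Hassidim [11] studied makespan when the offline algorithm may delay cores. Agrawal et al. [1, 2] obtained $O(\log p)$-competitive algorithms for average completion time and for makespan, using disjoint sequences and a constant factor more cache. These objectives include the time spent on hits, so they allow a linear number of misses even when OPT misses rarely. Their bounds and ours are incomparable. Theirs have no dependence on $n$ and a much better dependence on $p$, while ours control the misses.

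In multi-threaded paging [10], the algorithm chooses which sequence advances and pays nothing for pausing the others. In fixed-interleaving models [14], evictions do not affect the order of requests. Neither model charges for changing the alignment, which is the cost behind Theorems 3 and 4.

Caching with delayed hits also has fetches that take several timesteps, but request times are fixed in advance. Manohar and Williams [16] use extra slots to simulate a better-behaved variant of that model. Lemma 3.2 plays a similar role for free interleaving.

## 8 Conclusions

Competitive analysis does separate multicore caching algorithms. For fixed parameters, equal caches and disjoint inputs, the best deterministic ratio is polynomial in $n$ and the best randomized ratio is polylogarithmic. Lazy algorithms attain both upper bounds. With shared pages, they need exactly $p-1$ extra slots to reach a polylogarithmic ratio.

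Several questions remain. Our randomized bounds differ by a factor of $\log n$, and the lower bound does not cover caches twice as large as the offline cache. We do not know whether a non-lazy algorithm can achieve a polylogarithmic ratio with shared pages and no extra slots. Finally, our algorithm tracks $n^{O(p)}$ offsets, and it would be valuable to obtain a similar guarantee with little bookkeeping.

## References

[1] K. Agrawal, M. A. Bender, R. Das, W. Kuszmaul, E. Peserico, and M. Scquizzato, *Tight bounds for parallel paging and green paging*, SODA, 2021.

[2] K. Agrawal, M. A. Bender, R. Das, W. Kuszmaul, E. Peserico, and M. Scquizzato, *Online parallel paging with optimal makespan*, SPAA, 2022.

[3] S. Arora, *Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems*, J. ACM, 45 (1998).

[4] Y. Bartal, *Probabilistic approximation of metric spaces and its algorithmic applications*, FOCS, 1996.

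[5] Y. Bartal, B. Bollobás, and M. Mendel, *Ramsey-type theorems for metric spaces with applications to online problems*, J. Comput. Syst. Sci., 72 (2006).

[6] A. Borodin, N. Linial, and M. Saks, *An optimal on-line algorithm for metrical task system*, J. ACM, 39 (1992).

[7] S. Bubeck, C. Coester, and Y. Rabani, *The randomized k-server conjecture is false!*, STOC, 2023.

[8] S. Bubeck, M. B. Cohen, J. R. Lee, and Y. T. Lee, *Metrical task systems on trees via mirror descent and unfair gluing*, SODA, 2019.

[9] C. Coester and J. R. Lee, *Pure entropic regularization for metrical task systems*, COLT, 2019. arXiv:1906.04270.

[10] E. Feuerstein and A. Strejilevich de Loma, *On-line multi-threaded paging*, Algorithmica, 32 (2002).

[11] A. Hassidim, *Cache replacement policies for multicore processors*, ICS, 2010.

[12] S. Kamali and H. Xu, *Multicore paging algorithms cannot be competitive*, SPAA, 2020.

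[13] S. Kamali and H. Xu, *Beyond worst-case analysis of multicore caching strategies*, arXiv:2011.02046, 2020.

[14] A. K. Katti and V. Ramachandran, *Competitive cache replacement strategies for shared cache environments*, IPDPS, 2012.

[15] A. López-Ortiz and A. Salinger, *Paging for multi-core shared caches*, ITCS, 2012.

[16] P. Manohar and J. Williams, *Lower bounds for caching with delayed hits*, arXiv:2006.00376, 2020.

[17] D. D. Sleator and R. E. Tarjan, *Amortized efficiency of list update and paging rules*, Commun. ACM, 28 (1985).

## A Proof of Lemma 4.2

The argument adapts the analysis of [9] to a single cell. Put $\eta=2^{-\ell}\le\frac12$ and $\varepsilon=2^p\delta=8^{-p}$.

Consider one round. Write $v_i=w_i(r-1)+\delta$ and $v_i'=w_i(r)+\delta$. Both vectors sum to $1+\varepsilon$. Let $y_i=\eta^{-1}\ln(v_i'/v_i)$. By (2),
$$-1\le\mu-\lambda_i\le y_i\le\mu,$$
and $y_i=\mu-\lambda_i$ whenever $w_i(r)>0$. It follows that
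$$\lambda_Q=\mu-\sum_iv_i'y_i+\delta\sum_iy_i. \tag{7}$$
Nonnegativity of relative entropy gives $\sum_iv_i'y_i\ge0\ge\sum_iv_iy_i$. Below, $v^-$ and $v^+$ denote the shifted weights just before and just after the interval $I$.

**Part 1.** Let $v^*_j=1+\delta$, and let $v^*_i=\delta$ for $i\ne j$. Using (7) and $\mu\le\lambda_j+y_j$, we get
$$\lambda_Q-\lambda_j\le\sum_iv_i^*y_i .$$
Summed over $I$, the right side becomes
$$\eta^{-1}\sum_iv_i^*\ln\frac{v_i^+}{v_i^-}\le\eta^{-1}\sum_iv_i^*\ln\frac{v_i^*}{v_i^-}\le\eta^{-1}(1+\delta)\ln\frac{1+\delta}{\delta}\le3p2^\ell .$$
The first inequality is again nonnegativity of relative entropy, and the second uses $v_i^-\ge\delta$. If $I$ starts at round 1 and $j$ is the initial child, then $v^-=v^*$ and the second expression is zero.

**Part 2.** Since $v_i'\ge e^{-\eta}v_i$ and $\mu-y_i\ge0$,
$$\sum_iv_i'(\mu-y_i)\ge e^{-\eta}\sum_iv_i(\mu-y_i)\ge e^{-\eta}(1+\varepsilon)\mu .$$
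Hence $\sum_iv_i'y_i\le(1-e^{-1/2})(1+\varepsilon)\mu\le\mu/2$. By (7), $\mu\le2\lambda_Q-2\delta\sum_iy_i$.

The probability of a pointer change is therefore
$$\sum_i\max\{0,v_i'-v_i\}\le(1+\varepsilon)(1-e^{-\eta\mu})\le\tfrac32\eta\mu\le3\eta\lambda_Q-3\eta\delta\sum_iy_i .$$
Summed over $I$, the last term contributes
$$3\delta\sum_i\ln\frac{v_i^-}{v_i^+}\le3\varepsilon\ln\frac{1+\delta}{\delta}\le9p\,8^{-p}<\tfrac12 .$$
The function $\sum_i\ln(w_i+\delta)$ is concave and symmetric, so point masses minimize it. If $I$ starts at round 1, this contribution is therefore at most zero. ∎

## B Proof of Lemma 6.2

View $\mathcal C$ as the leaves of a complete binary tree, in which digit $b_\ell$ chooses the child at height $\ell$. If two leaves have their lowest common ancestor at height $\ell$, their distance lies between $3^{\ell-1}$ and $3^\ell$.

**The distribution.** Each vertex of height $\ell\ge1$ has an infinite list of directions, divided into *chunks*. The first chunk has length uniform in $\{1,\dots,6^\ell\}$, and all later chunks have length $6^\ell$. All entries of a chunk name the same uniformly random child. These choices are independent.

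A request starts at the root and uses the next unused direction at each vertex until it reaches a leaf. Each list is stationary. By induction on height and independence of the subtrees, the stream of leaves generated by each subtree is stationary too.

**The online cost.** Let $\mathcal F_j$ reveal all chunk lengths and the directions of the chunks entered by the first $j$ requests.

Fix a leaf $b$. At its ancestor of height $\ell$, count the unused entries of the chunk last entered, taking zero if no chunk has been entered. Let $m_\ell$ be this count with a plus sign if the chunk points toward $b$, and with a minus sign otherwise. Define $H_j(b)=\sum_{\ell=1}^L2^{-\ell}m_\ell$, evaluated after $j$ requests.

The term of height $\ell$ has absolute value at most $3^\ell$. For two leaves, the terms above their lowest common ancestor agree. Hence
$$|H_j(b)|\le3^{L+1}/2,\qquad|H_j(b)-H_j(b')|\le9|b-b'|. \tag{8}$$

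Let $I_\ell$ indicate that request $j+1$ visits the ancestor of $b$ at height $\ell$. Thus $I_L=1$, and $I_0$ indicates that $\rho_{j+1}=b$. Using an entry changes $m_\ell$ by $I_\ell-2I_{\ell-1}$. Entering a new chunk also adds its signed length, which has conditional mean zero. Since $\sum_{\ell=1}^L2^{-\ell}(I_\ell-2I_{\ell-1})=2^{-L}-I_0$, we obtain
$$\mathbb E\big[I_0+H_{j+1}(b)-H_j(b)\mid\mathcal F_j\big]=2^{-L}.$$

It suffices to consider a deterministic player, for which $b_j$ is determined by $\mathcal F_j$. Take $b=b_j$ and sum over $1\le j<T$. By (8), the terms involving $H$ sum to at most $3^{L+1}$ plus nine times the movement. If $\rho_{j+1}=b_j$, the player pays at least one for request $j+1$, whether it moves or stays. Therefore
$$(T-1)2^{-L}\le10\,\mathbb E[\text{cost}]+3^{L+1}.$$
For $T=L6^L$ and $L\ge8$, this gives $\mathbb E[\text{cost}]\ge L3^L/20$.

**The offline cost.** Let $f_\ell(t)$ be the expected optimal cost of $t$ requests generated by a subtree of height $\ell$, for a player confined to that subtree. By stationarity,
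$$f_\ell(t)+f_\ell(t')\le f_\ell(t+t')\le f_\ell(t)+f_\ell(t')+3^\ell .$$
So the limit $\alpha_\ell=\lim_{t\to\infty}2^\ell f_\ell(t)/t$ exists, and for every $t$,
$$f_\ell(t)\le2^{-\ell}\alpha_\ell t\le f_\ell(t)+3^\ell. \tag{9}$$
Clearly $\alpha_0=1$.

Let $x$ be a positive integer, and let $t=2x^26^\ell$. Let $t_0$ and $t_1$ count the requests sent to the two children of the subtree's root. The first $t$ directions include at least $x^2$ full chunks.

A sum of $x^2$ independent signs has second moment $x^2$ and fourth moment at most $3x^4$. By Hölder's inequality, its expected absolute value is at least $x/\sqrt3$. Adding an independent variable to a symmetric one cannot decrease its expected absolute value. Conditioning on the chunk lengths, we get
$$\mathbb E|t_0-t_1|\ge6^\ell x/\sqrt3\ge t/(4x).$$

The offline player can stay in the child that receives fewer requests. This choice is independent of the children's own streams, and $\mathbb E\min\{t_0,t_1\}\le\frac t2(1-\frac1{4x})$. By (9),
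$$\alpha_\ell\le\alpha_{\ell-1}\Big(1-\frac1{4x}\Big)+\frac1{2x^2}.$$

If $\alpha_{\ell-1}\le\alpha$ with $0<\alpha\le1$, take $x=\lceil4/\alpha\rceil\le5/\alpha$. This gives $\alpha_\ell\le\alpha-\alpha^2/40$. By induction, $\alpha_\ell\le40/(40+\ell)$. Finally, (9) yields $f_L(L6^L)\le\alpha_LL3^L\le40\cdot3^L$. ∎
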